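# On the Capacity of the Gaussian Diamond Relay Channel with High-Rate One-Round Conferencing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the half-duplex Gaussian diamond relay channel in which each relay sends one message to the other over a rate-limited conferencing link. For arbitrary positive link signal-to-noise ratios (SNRs), we determine the capacity whenever the conferencing rates exceed an explicit finite threshold. The capacity is strictly below the cut-set bound. With simultaneous conferencing messages, it is achieved by the decode-and-forward (DF) scheme of Huang, Jiang, and Cui with a common message only. For bounded SNR ratios within each hop, the threshold tends to zero as the first hop becomes strong or the second hop becomes weak. We also obtain the capacity at high conferencing rates when one relay answers the other, and for any number of relays with one simultaneous round. Conferencing with further rounds is not covered.

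## I. Introduction

The Gaussian diamond relay channel was introduced by Schein and Gallager [2]. Its capacity is unknown in general, although constant-gap approximations are available [3]. Huang, Jiang, and Cui [1] added out-of-band conferencing links [4], [5] between two half-duplex relays. Under one-round conferencing, they derived achievable rates for a DF scheme, three compress-and-forward schemes, and an amplify-and-forward scheme. In the Gaussian case, they showed that these rates meet the cut-set bound only in limiting regimes. This leaves open whether any of the schemes is optimal at finite SNRs and finite conferencing rates.

Converses that improve on the cut-set bound are known for related models. When the first hop consists of noiseless links, they were obtained without conferencing in [6] and with conferencing in [7], [8]. The broadcast channel with conferencing decoders was treated in [9]. For a noisy first hop, Wu, Barnes, and Özgür [10] proved that a finite-rate link cannot provide full cooperation between two Gaussian receivers. Other proofs and extensions appear in [11]–[13], and applications to the diamond channel with a noiseless second hop appear in [14], [15]. The Gaussian bounds in [10]–[15] do not meet the achievable rates at high link rates.

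In this paper, we prove a matching converse for the model of [1]. The main results are as follows.

1) For two relays with arbitrary positive SNRs and conferencing rates above an explicit threshold, the common-message DF rate of [1] is the capacity under one-round conferencing. The converse allows arbitrary codebooks, relay mappings, and time allocations.
2) Under the same condition, we find the capacity when one relay speaks first and the other answers.
3) For any number of relays and sufficiently large conferencing rates, we find the capacity under one-round conferencing.

The converse has two parts. First, a code that uses the second hop efficiently lets each relay estimate the source codeword with small mean-square error. Second, if a relay has such an estimate, the code rate can exceed the DF rate of the first hop only by a *small multiple* of the relay's remaining uncertainty. The gain from not decoding is therefore smaller than the resulting loss in coherent combining.

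Several tools come from earlier work. Changing the joint law of channel outputs while keeping their marginals goes back to Sato [16], and couplings conditioned on the relay message were used in [11]. We use the I-MMSE relation [18], the single-crossing property [19], and the innovation process [20], the last in the spirit of [22]. The fact that coherent combining forces two relays to send nearly the same word is also used in [17].

Section II describes the model. Section III states and proves the capacity results, with two lemmas proved in the appendices. Section IV concludes.

Logarithms are natural, $\mathsf C(x)=\frac12\log(1+x)$, and $|\cdot|$ is the Euclidean norm.

## II. Assumptions and System Model

A block of $n_0=n+n'$ channel uses is divided into two slots, and the fraction $\lambda=n/n_0$ is part of the code design. The source maps a uniform message $M$ to $X\in\mathbb R^n$, and relay $i$ receives

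$$Y_i=\sqrt{\gamma_i}\,X+Z_i,\qquad i=1,2.$$

After conferencing, relay $i$ transmits $X_i\in\mathbb R^{n'}$, and the destination receives

$$Y=g_1X_1+g_2X_2+Z,\qquad g_i=\sqrt{\widetilde\gamma_i}.$$

The noises are independent standard Gaussian vectors, and all SNRs $\gamma_i,\widetilde\gamma_i$ are positive. The power constraints are $\mathbb E|X|^2\le n$ and $\mathbb E|X_i|^2\le n'$.

Write $k=3-i$. Relay $i$ sends relay $k$ an index $J_i$ taking at most $e^{n_0C_{ik}}$ values, and $X_k$ is a function of $O_k=(Y_k,J_i)$. We consider two protocols.

- In *one-round conferencing*, which is the protocol of [1], each $J_i$ is a function of $Y_i$.
- In *sequential conferencing led by relay $i$*, $J_i$ is a function of $Y_i$, and $J_k$ is a function of $(Y_k,J_i)$.

The capacity is the supremum of the rates $H(M)/n_0$ achievable with vanishing average error probability.

After phase compensation, one use of the complex channel in [1] is two uses of this real channel. Its capacity is therefore twice the real capacity at conferencing rates $C_{ik}/2$.

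We use the quantities

$$\Gamma=\sum_j\gamma_j,\qquad g=\sum_j g_j,\qquad A=\mathsf C(\Gamma),\qquad B=\mathsf C(g^2),$$

$$\Theta=\frac{1+\Gamma}{\min_j\gamma_j},\qquad \chi=\frac{6g(1+g^2)}{\min_j g_j}.$$

Here $A$ and $B$ are the capacities of the two hops under full relay cooperation.

## III. Capacity Upper Bound and Capacity Results

### *A. DF Achievable Rate*

The cut-set bound in [1] is $AB/(A+B)$. In the common-message DF scheme of [1], each relay sends the other a Wyner–Ziv description of its received signal. Both relays then decode and transmit the same codeword.

If the description from relay $i$ has rate $\rho$ per source symbol, relay $k$ can decode at any rate below

$$A_i(\rho)=\mathsf C\big(\Gamma-d_i(\rho)\big)=A-\frac12\log\Big(1+\frac{\gamma_ie^{-2\rho}}{1+\gamma_k}\Big), \tag{1}$$

where

$$d_i(\rho)=\frac{\gamma_i(1+\Gamma)}{\gamma_i+(1+\gamma_k)e^{2\rho}}.$$

Put $\phi_i(\lambda)=\lambda A_i(C_{ik}/\lambda)$. The scheme achieves

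$$R_{\rm DF}=\max_{0<\lambda<1}\min\{\phi_1(\lambda),\ \phi_2(\lambda),\ (1-\lambda)B\}. \tag{2}$$

We also define $R_i=\max_\lambda\min\{\phi_i(\lambda),(1-\lambda)B\}$.

### *B. Main Results*

Our threshold condition is

$$C_{ik}\ \ge\ \lambda_{\max}\,\rho_0,\qquad \lambda_{\max}=\frac{2B}{A+2B},\qquad \rho_0=\log\Big[2^{15}\Theta^4\Big(\Theta+\frac{\chi B}{A}\Big)\Big]. \tag{3}$$

Under (3), for $0<\lambda\le\lambda_{\max}$ we have $\rho=C_{ik}/\lambda\ge\rho_0$. Since $\gamma_i/(1+\gamma_k)\le2\Theta A$, differentiating (1) gives

$$\phi_i'(\lambda)\ \ge\ A-2\Theta A\big(\rho+\tfrac12\big)e^{-2\rho}\ \ge\ A/2. \tag{4}$$

Moreover, $\phi_i(0+)=0$ and $\lambda_{\max}A/2=(1-\lambda_{\max})B$. Hence there is $\lambda_i^*\le\lambda_{\max}$ such that

$$R_i=\phi_i(\lambda_i^*)=(1-\lambda_i^*)B.$$

*Theorem 3.1:* Suppose that $C_{ik}$ satisfies (3) and that $J_i$ is a function of $Y_i$ alone. Then every achievable rate is at most $R_i$, whatever relay $k$ sends back and whatever the value of $C_{ki}$.

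*Proof:* See Section III-C. ■

*Theorem 3.2:* Suppose that both $C_{12}$ and $C_{21}$ satisfy (3). The capacity with one-round conferencing is

$$R_{\rm DF}=\min\{R_1,R_2\}.$$

The capacity with sequential conferencing led by relay $i$ is $R_i$.

*Proof:* Theorem 3.1 gives both converses. By (4), choosing $\lambda=\max\{\lambda_1^*,\lambda_2^*\}$ in (2) achieves $\min\{R_1,R_2\}$.

In the sequential case, take $\lambda=\lambda_i^*$ and a rate $R<R_i$. Relay $k$ decodes as in Section III-A and returns a random bin index of $M$. Relay $i$ recovers $M$ from this index and $Y_i$ if $C_{ki}>R-\lambda\mathsf C(\gamma_i)$. This holds because

$$R-\lambda\mathsf C(\gamma_i)\le\tfrac\lambda2\log\Theta<\lambda_{\max}\rho_0.$$

The relays then transmit coherently. ■

*Corollary 3.1:* With one-round conferencing, DF achieves the capacity in each of the following cases, with the other parameters fixed.

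1) $C_{12}$ and $C_{21}$ are sufficiently large.
2) $C_{12},C_{21}>0$ are arbitrary, and $\gamma_1,\gamma_2$ are sufficiently large with a fixed ratio.
3) $C_{12},C_{21}>0$ are arbitrary, and $\widetilde\gamma_1,\widetilde\gamma_2$ are sufficiently small with a fixed ratio.

*Proof:* Case 1 is immediate. In cases 2 and 3, $\rho_0$ stays bounded and $\lambda_{\max}\to0$. ■

*Remark 3.1:* Since $A_i(\rho)<A$, the capacities in Theorem 3.2 are strictly below $AB/(A+B)$. Case 2 of the corollary strengthens the asymptotic optimality in [1, Remark 3.4] to exact optimality at finite SNR. If $R_1\ne R_2$, sequential conferencing with the better leader has strictly larger capacity than one-round conferencing.

*Remark 3.2:* The constants in (3) are conservative. For $\gamma_i=30$ dB and $\widetilde\gamma_i=10$ dB, the threshold is about $9.2$ nats per real channel use.

### *C. Proof of the Upper Bound*

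The first lemma concerns the second hop and holds for any number of relays. Let

$$D=n'B-I(M;Y)$$

be the unused capacity of that hop.

*Lemma 3.1:* Let $X_k$ be a function of an observation $O_k$ that includes $Y_k$. Then $D\ge0$ and

$$H(M|O_k)+\gamma_k\,\mathbb E\big|X-\mathbb E[X|O_k]\big|^2\ \le\ 5\,\big(H(M|Y)+\chi D\big).$$

*Proof:* See Appendix A. ■

The second lemma concerns the first hop. Let $X\in\mathbb R^n$ have any distribution with $\mathbb E|X|^2\le n$. Let $V$ be a possibly randomized function of $\gamma X+N$, where $N\sim\mathcal N(0,\gamma I)$ is independent of $X$. Let $G=\sqrt s\,X+W'$, where $W'$ is standard Gaussian and independent of $(X,V)$. With $\Gamma=\gamma+s$, define

$$I_\Gamma=\tfrac1nI(X;\sqrt\Gamma X+W'),\qquad I_V=\tfrac1nI(X;V,G),$$

$$m=\tfrac1n\mathbb E\big|X-\mathbb E[X|V,G]\big|^2,\qquad \epsilon=I_\Gamma-I_V+sm.$$

By data processing, $I_V\le I_\Gamma$.

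*Lemma 3.2:* Let $\gamma,s>0$, $\Theta\ge(1+\Gamma)/s$, and $0<\omega\le1/(8\Theta)$. Suppose that

$$0<d\le 2^{-20}\Theta^{-5}\omega^2s\qquad\text{and}\qquad \tfrac1nI(N;V|X)\le\tfrac12\log(\gamma/d). \tag{5}$$

Then

$$\text{(a)}\ \ I_V\le\mathsf C(\Gamma-d),\qquad\qquad \text{(b)}\ \ I_\Gamma\le\mathsf C(\Gamma-d)+\omega\epsilon.$$

*Proof:* See Appendix B. ■

*Remark 3.3:* Part (a) alone would give (b) with $\omega=1$. In the proof below, that would suffice only when the first hop is much stronger than the second. The small coefficient $\omega$ is what allows arbitrary SNRs. It is possible because $\epsilon$ includes the mean-square error $m$.

*Proof of Theorem 3.1:* Set

$$\omega=\frac1{32(\Theta+\chi B/A)},$$

so that $e^{-\rho_0}=2^{-10}\Theta^{-4}\omega$. We use Lemma 3.2 with $\gamma=\gamma_i$, $s=\gamma_k$, $V=J_i$, and $G=Y_k$. Then $nI_\Gamma=I(M;Y_1,Y_2)\ge I(M;Y)$. Since $n(I_\Gamma-I_V)\le H(M|O_k)$, Lemma 3.1 gives

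$$n\epsilon\le5\big(H(M|Y)+\chi D\big). \tag{6}$$

We first show that every code with $\rho=n_0C_{ik}/n\ge\rho_0$ satisfies

$$I_\Gamma\le A_i(\rho)+2\omega\epsilon. \tag{7}$$

We may assume $I_\Gamma>A_i(\rho)$. Since $J_i$ and $Y_k$ are independent given $X$,

$$\begin{aligned}\tfrac1nI(N;V|X)&=\tfrac1n\big[H(J_i|Y_k)-I(X;J_i|Y_k)\big]\\&\le\rho+\mathsf C(s)-I_V\\&\le\rho+\mathsf C(s)-A_i(\rho)+\epsilon\ =\ \tfrac12\log\frac{\gamma}{d_i(\rho)}+\epsilon.\end{aligned}$$

Also,

$$d_i(\rho)\le s\Theta^2e^{-2\rho}\le2^{-20}\Theta^{-5}\omega^2s.$$

Thus (5) holds with $d=d_i(\rho)e^{-2\epsilon}$. For this $d$,

$$\mathsf C(\Gamma-d)\le A_i(\rho)+\epsilon\, d_i(\rho)/s\le A_i(\rho)+\omega\epsilon,$$

and Lemma 3.2(b) yields (7).

Now suppose that a sequence of reliable codes has rates tending to $R>R_i$. Pass to a subsequence along which $n/n_0\to\lambda$. Fano's inequality gives $H(M|Y)=o(n_0)$, so

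$$R\le\lambda A\qquad\text{and}\qquad D/n_0\to(1-\lambda)B-R\ge0.$$

Therefore $0<\lambda<\lambda_i^*$, and (7) applies to all sufficiently long codes in the subsequence. From (6), (7), and then (4),

$$\begin{aligned}R&\le\phi_i(\lambda)+10\omega\chi\big[(1-\lambda)B-R\big]\\&\le R_i-\big(\tfrac A2-10\omega\chi B\big)(\lambda_i^*-\lambda).\end{aligned} \tag{8}$$

Since $10\omega\chi B<A/2$, this contradicts $R>R_i$. ■

### *D. More Than Two Relays*

Consider $K\ge2$ relays with $Y=\sum_jg_jX_j+Z$. In one round, each relay $j$ sends each other relay $k$ a function $J_{jk}$ of $Y_j$, at rate $C_{jk}$.

Fix $k$. For a set $\mathcal S$ of relays other than $k$, let $\mathcal S^c$ be the remaining relays other than $k$. For vectors $\boldsymbol\rho,\mathbf r$ indexed by $j\ne k$, define

$$f_{\mathcal S}(\mathbf r)=\mathsf C\Big(\gamma_k+\sum_{j\in\mathcal S^c}\gamma_j(1-e^{-2r_j})\Big)+\sum_{j\in\mathcal S}(\rho_j-r_j),$$

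$$F_k(\boldsymbol\rho)=\sup_{\mathbf r\ge0}\min_{\mathcal S}f_{\mathcal S}(\mathbf r).$$

With a random Gaussian codebook and distributed compression at rates $\boldsymbol\rho$, relay $k$ can decode at any rate below $F_k(\boldsymbol\rho)$ [21]. Write $\mathbf C_k=(C_{jk})_{j\ne k}$.

*Theorem 3.3:* For any $K$ and any positive SNRs, there is a finite $C_0$ such that, if all $C_{jk}\ge C_0$, the capacity with one-round conferencing is

$$\max_{0<\lambda<1}\min\Big\{\min_k\lambda F_k(\mathbf C_k/\lambda),\ (1-\lambda)B\Big\}.$$

*Proof:* For achievability, use one random source codebook. By the union bound, all relays decode, and they then transmit coherently.

For the converse, fix $k$, keep the same $\omega$, and put $d_*=2^{-20}\Theta^{-5}\omega^2\gamma_k$. The function $F_k$ is nondecreasing, and it tends to $A$ as all its arguments grow. Choose $C_0$ so that, for every $k$,

$$F_k(\mathbf C_k/2)\ge\max\{\mathsf C(\Gamma-d_*),\ A-\omega,\ 3A/4\}.$$

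Each $f_{\mathcal S}$ is jointly concave in $(\boldsymbol\rho,\mathbf r)$, so $\phi(\lambda)=\lambda F_k(\mathbf C_k/\lambda)$ is concave on $(0,\infty)$. Its slope on $(0,1]$ is therefore at least $\phi(2)-\phi(1)\ge A/2$. By the argument in (8), applied for every $k$, it suffices to prove

$$I_\Gamma\le F_k(\boldsymbol\rho)+2\omega\epsilon. \tag{9}$$

Here $\boldsymbol\rho=n_0\mathbf C_k/n$, and $\epsilon$ is defined with $V=(J_{jk})_{j\ne k}$ and $G=Y_k$. We may assume $\epsilon<1/2$, since otherwise the right side of (9) is at least $A$.

Let $r_j=\frac1nI(Y_j;J_{jk}|X)$ and $\delta_j=\gamma_je^{-2r_j}$. For any group of relays, $\sum\sqrt{\gamma_j}\,Y_j$ is a sufficient statistic for $X$, so the messages of the group are a randomized function of this sum. The noises $Z_j$ remain independent given $X$ and the messages. By the conditional entropy power inequality [23], the group satisfies the second condition in (5) with $\gamma=\sum\gamma_j$ and $d=\sum\delta_j$.

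If $\sum_{j\ne k}\delta_j>d_*$, then Lemma 3.2(b) with $d=d_*$ gives (9). Otherwise, it gives

$$I_\Gamma\le f_\emptyset(\mathbf r)+\omega\epsilon.$$

For nonempty $\mathcal S$, writing $J_{\mathcal S}=(J_{jk})_{j\in\mathcal S}$, we have

$$\sum_{j\in\mathcal S}\rho_j\ \ge\ \tfrac1nH(J_{\mathcal S}|J_{\mathcal S^c},Y_k)=I_V-\tfrac1nI(X;J_{\mathcal S^c},Y_k)+\sum_{j\in\mathcal S}r_j.$$

We bound the middle term by Lemma 3.2(a), or by $\mathsf C(\gamma_k)$ if $\mathcal S^c$ is empty. This gives $I_\Gamma\le f_{\mathcal S}(\mathbf r)+\epsilon$.

Finally, replace every $r_j$ by $r_j-\epsilon$. These values are positive because $\delta_j\le d_*\le\gamma_j/e$. The first term of $f_{\mathcal S}$ decreases by at most $2d_*\epsilon/\gamma_k\le\omega\epsilon$, and the second increases by $|\mathcal S|\epsilon$. This proves (9). ■

## IV. Conclusion

We determined the capacity of the half-duplex Gaussian diamond relay channel with one-round conferencing above a finite rate threshold, for any number of relays. For two relays, the threshold is explicit and the result extends to sequential conferencing. In this regime, exchanging compressed signals, decoding at every relay, and transmitting coherently is optimal. The capacity below the threshold remains open. So does the capacity when the messages of both relays may depend on earlier conferencing messages.

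## Appendix A: Proof of Lemma 3.1

Let $\Sigma=\sum_jg_jX_j$ and $\Delta=gX_k-\Sigma$. The identity

$$\sum_jg_j|gX_j-\Sigma|^2=g^2\sum_jg_j|X_j|^2-g|\Sigma|^2$$

gives $\mathbb E|\Sigma|^2\le n'g^2-(g_k/g)\,\mathbb E|\Delta|^2$. By the Gaussian entropy bound and the concavity of $\mathsf C$,

$$I(\Sigma;Y)\le n'B-\tfrac3\chi\,\mathbb E|\Delta|^2.$$

Since $I(\Sigma;Y)=I(M;Y)+I(\Sigma;Y|M)$, we obtain

$$I(\Sigma;Y|M)+\tfrac3\chi\,\mathbb E|\Delta|^2\le D. \tag{10}$$

Write $Z=Z'+Z''$ with independent terms of variance $1/2$, and put $U=gX_k+Z'$. Thus $U$ can be simulated from $O_k$. Since $Y=U-\Delta+Z''$,

$$I(M;Y|U)\le h(Z''-\Delta)-h(Z'')\le\mathbb E|\Delta|^2.$$

Hence

$$H(M|U)\le H(M|Y)+\mathbb E|\Delta|^2. \tag{11}$$

Next, write $U=(\Sigma+Z_a)+(\Delta+Z_b)$ with independent noises of variance $1/4$. An observation at this variance is equivalent to four independent observations at variance one. Therefore

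$$I(O_k;U|M)\le4I(\Sigma;Y|M)+2\,\mathbb E|\Delta|^2. \tag{12}$$

Draw $M'$ from the conditional law of $M$ given $O_k$, using fresh randomness. The pairs $(M',U)$ and $(M,U)$ have the same law. By (10)–(12) and $\chi\ge4$,

$$H(M'|M)\le H(M'|U)+I(O_k;U|M)\le H(M|Y)+\chi D. \tag{13}$$

We bound both terms of the lemma by $H(M'|M)$. First,

$$H(M|O_k)=H(M'|O_k,M)\le H(M'|M).$$

Second, $Z_k$ is standard Gaussian and independent of $M$, so the Gaussian entropy bound gives

$$\mathbb E\big|\mathbb E[Z_k|M,M']\big|^2\le2I(Z_k;M,M')\le2H(M'|M).$$

Let $X'$ be the codeword of $M'$, and let $Z_k'=Y_k-\sqrt{\gamma_k}X'$. The same bound holds for $Z_k'$, because $M$ and $M'$ are exchangeable given $Y_k$. Since

$$\sqrt{\gamma_k}\,(X'-X)=\mathbb E[Z_k-Z_k'\mid M,M'],$$

we obtain

$$\gamma_k\,\mathbb E\big|X-\mathbb E[X|O_k]\big|^2=\tfrac{\gamma_k}2\,\mathbb E|X-X'|^2\le4H(M'|M).$$

Adding the two bounds and using (13) proves the lemma.

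## Appendix B: Proof of Lemma 3.2

In this appendix, entropies and mutual informations are divided by $n$. We write $\langle U,U'\rangle=\frac1n\mathbb E[U^{T}U']$ and $\|U\|^2=\langle U,U\rangle$.

**Main idea:** We introduce an auxiliary observation $T$ and couple it with $G$ in two ways. Each coupling gives an upper bound with one positive and one negative error term. In a weighted sum of the two bounds, the negative terms absorb the positive ones.

### *1) Comparison with a Gaussian quantizer*

For an independent standard Gaussian $W$, let

$$\mu(t)=\big\|N-\mathbb E[N\mid X,V,\sqrt tN+W]\big\|^2.$$

The I-MMSE relation [18] states that

$$I(N;\sqrt tN+W\mid X,V)=\frac12\int_0^t\mu(r)\,dr. \tag{14}$$

Let $\psi_r(x)=x/(1+rx)$. A linear update with a further observation of SNR $r$ shows that $\mu(t+r)\le\psi_r(\mu(t))$. Set

$$\tau=\frac{2^{10}\Theta^2}{\omega s},\qquad t_1=8\Theta\tau.$$

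Then $s\tau\ge2^{13}$, and the first condition in (5) reads $d\le1/(\Theta s\tau^2)$. In particular, $dt_1\le2^{-10}$.

Let $b$ be the largest number in $[0,d]$ with $\psi_{t_1}(b)\le\mu(t_1)$, and define

$$z(t)=\mu(t)-\psi_t(b),\qquad \bar z=\frac1\tau\int_0^\tau z(t)\,dt,\qquad I_b=\mathsf C(\Gamma-b).$$

The map $\psi_r$ is increasing and 1-Lipschitz, and $\psi_r\circ\psi_t=\psi_{t+r}$. Therefore

$$z(t+r)\le\psi_r(\mu(t))-\psi_r(\psi_t(b))$$

has two consequences (cf. [19]):

- $z$ is nonnegative and nonincreasing on $[0,t_1]$;
- if $b<d$, then $z(t_1)=0$ and $z\le0$ on $[t_1,\infty)$.

Suppose that $b<d$. For $t\ge t_1$, data processing and (14) give

$$\log\frac\gamma d\ \ge\ 2I(\sqrt tN+W;V|X)\ \ge\ \log\frac{1+t\gamma}{1+tb}-\int_0^{t_1}z(r)\,dr.$$

Letting $t\to\infty$ shows that $b>0$ and $\log(d/b)\le t_1\bar z$. Thus $d-b\le dt_1\bar z$, and this also holds when $b=d$. Since (5) implies $d\le\gamma$,

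$$I_b-\mathsf C(\Gamma-d)\ \le\ \frac{d-b}{2s}\ \le\ \frac{4\bar z}{s^2\tau}. \tag{15}$$

### *2) A bound valid for any coupling*

For $t\in[\tau/2,t_1]$, put

$$w=\frac1t,\qquad u=\gamma+w,\qquad v=w+b,\qquad \kappa=\frac v{\sqrt s},\qquad q=\frac vs.$$

Then $1\le vt\le1.01$, $q\le1/4$, and $u\le\Gamma-b$. With $W$ independent of $(X,N,V)$, define

$$\widetilde N=N+\sqrt w\,W,\qquad T=uX+\widetilde N,\qquad S=\mathbb E[W|X,T,V]/\sqrt w.$$

The vector $(\gamma X+N)-(\gamma/u)T$ is independent of $(X,T)$. Hence $(\gamma X+N,V)-T-X$ is a Markov chain. It follows that $I(X;T,V)=I(X;T)\le\mathsf C(u)$, and that

$$S+X=\big(T-\mathbb E[\gamma X+N\mid T,V]\big)/w$$

is a function of $(T,V)$. From the definition of $S$,

$$\langle S,X\rangle=0,\qquad\langle S,\widetilde N\rangle=1,\qquad\|S\|^2=t-t^2\mu(t)=\frac1v-t^2z(t). \tag{16}$$

We may couple $W'$ with $T$ in any way that keeps $W'$ standard Gaussian and independent of $(X,V)$. Such a coupling changes neither $I_V$ nor $m$. Subtracting a function of $(T,V)$ from $G$ leaves the residual

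$$\begin{aligned}\Xi&=G-\kappa(S+X)-\frac{\sqrt s-\kappa}{1+u}\,T\\&=\frac{\sqrt s-\kappa}{1+u}(X-\widetilde N)+W'-\kappa S.\end{aligned}$$

Expanding the square gives

$$\|\Xi\|^2\le\frac{s(1-q)^2}{1+u}+1-2\kappa\langle W',S\rangle+\kappa^2\|S\|^2-\frac{2(\sqrt s-\kappa)}{1+u}\big(\langle W',\widetilde N\rangle-\kappa\big). \tag{17}$$

Define

$$\xi=\frac{s(1-q)^2}{1+u}+1-q=\frac{(1-q)(1+\Gamma-b)}{1+u},$$

which satisfies $3/4\le\xi\le s\Theta/(1+u)$. We have

$$h(G|T,V)\le\tfrac12\log\big(2\pi e\|\Xi\|^2\big),$$

$$h(G|X,T,V)=\tfrac12\log(2\pi e)-I(W';T|X,V).$$

Combining these with $I(X;T,V)\le\mathsf C(u)$ and $\log x\le x-1$ gives

$$I(X;T,V,G)\le I_b+\frac{\|\Xi\|^2-\xi}{2\xi}+I(W';T|X,V)+\frac12\log(1-q). \tag{18}$$

### *3) The Gaussian coupling*

Consider the points $\tau/2+2j/s$, $j=0,1,\dots$, that lie in $[\tau/2,\tau]$. There are at least $s\tau/4$ of them. The decrements $z(t)-z(t+2/s)$ at these points sum to at most $z(\tau/2)\le2\bar z$. We can therefore choose such a point $t$ with

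$$z(t)-z(t+2/s)\le\frac{8\bar z}{s\tau}. \tag{19}$$

Let $(W,W')$ be jointly Gaussian and independent of $(X,N,V)$, with correlation $\kappa/\sqrt w$ in each coordinate. This is possible because $\kappa^2t=(vt)^2/(st)<10^{-3}$. Then

$$\langle W',\widetilde N\rangle=\kappa,\qquad \langle W',S\rangle=\kappa\|S\|^2,$$

so (16) and (17) give $\|\Xi\|^2\le\xi+\kappa^2t^2z(t)$.

Given $W'$, the variance of $\sqrt w\,W$ is $w-\kappa^2=1/(t+\ell)$, where

$$\ell=\frac{\kappa^2t^2}{1-\kappa^2t}\in\Big[\frac1s,\frac2s\Big].$$

By (14),

$$\begin{aligned}I(W';T|X,V)&=\frac12\log\frac w{w-\kappa^2}-\frac12\int_t^{t+\ell}\mu(r)\,dr\\&=-\frac12\log(1-q)-\frac12\int_t^{t+\ell}z(r)\,dr.\end{aligned}$$

Since $q\le\kappa^2t$,

$$\frac{\kappa^2t^2}{\xi}\le\ell\,\frac{1+u}{1+\Gamma-b}\le\ell\Big(1-\frac3{4\Theta}\Big).$$

Substituting into (18), and using (19) and the monotonicity of $z$, gives

$$I(X;T,V,G)\le I_b-\frac{3z(\tau)}{8s\Theta}+\frac{8\bar z}{s^2\tau}. \tag{20}$$

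This coupling also controls $I_\Gamma$. The vector $T+\sqrt s\,G$ is a Gaussian observation of $X$ with SNR

$$\frac{(u+s)^2}{u+s+2v}\ge\Gamma-2v.$$

An additional independent observation $G'$ of SNR $2v$ brings the total SNR to at least $\Gamma$. Moreover, $I(X;G'|T,V,G)\le\mathsf C(2vm)\le vm$, and $v\le3/\tau\le\omega s$. Therefore

$$I_\Gamma\le I(X;T,V,G)+\omega sm. \tag{21}$$

### *4) The innovation coupling*

Now take $t=t_1$. Let $\beta_r$ be a standard Brownian motion independent of $(X,N,V)$. Put $\eta_r=rN+\beta_r$ and $W=\beta_t/\sqrt t$, so that $\widetilde N=\eta_t/t$.

Let $\widehat N_r$ be the conditional mean of $N$ given $X$, $V$, and the path of $\eta$ up to time $r$. It depends on that path only through $\eta_r$, so $S=\eta_t-t\widehat N_t$. By the innovations theorem [20],

$$\widetilde\beta_r=\eta_r-\int_0^r\widehat N_p\,dp=\beta_r+\int_0^r(N-\widehat N_p)\,dp$$

is a standard Brownian motion in the filtration generated by $(X,V)$ and $\eta$. In particular, it is independent of $(X,V)$.

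The second expression for $\widetilde\beta_r$ gives $\langle\widetilde\beta_r,N\rangle=\int_0^r\mu$. The martingale property then gives $\langle\widetilde\beta_r,\widehat N_p\rangle=\int_0^{\min(r,p)}\mu$. Hence, for $r\le t$,

$$\frac d{dr}\langle\widetilde\beta_r,\eta_t\rangle=1+(t-r)\mu(r),\qquad\frac d{dr}\langle\widetilde\beta_r,S\rangle=1-r\mu(r). \tag{22}$$

Let $a(r)=\kappa/(1+rb)$. Then $\kappa/2\le a(r)\le\kappa$ on $[0,t]$, and $\int_0^ta^2=q$. With a fresh standard Gaussian $W''$, set

$$W'=\int_0^ta(r)\,d\widetilde\beta_r+\sqrt{1-q}\,W''.$$

This vector is standard Gaussian and independent of $(X,V)$. Conditioning on the whole path of $\eta$ shows that

$$I(W';T|X,V)\le-\tfrac12\log(1-q).$$

From (22),

$$\langle W',\widetilde N\rangle=\kappa+\int_0^ta(r)\Big(1-\frac rt\Big)z(r)\,dr,$$

$$\langle W',S\rangle=\frac\kappa v-\int_0^ta(r)\,r\,z(r)\,dr.$$

Substituting into (17) and dropping the nonpositive term $-\kappa^2t^2z(t)$ gives

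$$\|\Xi\|^2-\xi\le2\int_0^ta(r)z(r)\Big[\kappa r-\frac{\sqrt s-\kappa}{1+u}\Big(1-\frac rt\Big)\Big]dr.$$

For $r\le\tau$, we have

$$\kappa r\le\frac1{4\Theta\sqrt s}\le\frac{\sqrt s}{4(1+u)},\qquad(\sqrt s-\kappa)\Big(1-\frac rt\Big)\ge\frac{\sqrt s}2,$$

so the bracket is at most $-\sqrt s/(4(1+u))$. For $r>\tau$, the bracket is at most $\kappa r$, and $0\le z(r)\le z(\tau)$. Using $\kappa\sqrt s\,\tau=v\tau\ge1/(8\Theta)$ and $\kappa^2t^2\le4/s$, we get

$$\|\Xi\|^2-\xi\le-\frac{\bar z}{32\Theta(1+u)}+\frac{4z(\tau)}s.$$

Now (18) and the bounds on $\xi$ give

$$I_V\le I_b-\frac{\bar z}{64s\Theta^2}+\frac{3z(\tau)}s. \tag{23}$$

### *5) Combining the bounds*

Combine (20) with (21), and add $\omega$ times (23). The coefficient of $z(\tau)$ is nonpositive because $\omega\le1/(8\Theta)$. Also, $\omega/(64s\Theta^2)=16/(s^2\tau)$. Therefore

$$(1+\omega)(I_\Gamma-I_b)\le-\frac{8\bar z}{s^2\tau}+\omega\,(I_\Gamma-I_V+sm).$$

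Hence $I_\Gamma\le I_b-4\bar z/(s^2\tau)+\omega\epsilon$, and (15) proves (b).

For (a), use $I_V\le I(X;T,V,G)$ in place of (21). The same weighted sum gives $I_V\le I_b-4\bar z/(s^2\tau)$, and (15) completes the proof.
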